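# Union Bounds Give Near-Optimal Parametric Accuracy for Laplace Programs with Bounded-Arity Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that union-bound proofs of accuracy are optimal up to a constant factor for a broad class of probabilistic programs, once one semantics-preserving transformation is allowed. The programs add independent Laplace noise to $n$ real inputs and then choose among finitely many outputs. Each guard may involve at most $k$ noisy values and may use arithmetic, exponentials and logarithms. A program is $(\alpha,\beta)$-accurate if, for all inputs and all noise scales, its output is exact for some input within $\alpha$ noise scales of the true one, except with probability $\beta$.

Let $C\ge1$ be the certificate complexity of the noiseless computation. We construct a failure automaton that proves accuracy $\ln(C/\beta)$ for the transformed program. Conversely, every true guarantee with $\beta<1/8$ satisfies $\ln(C/\beta)\le6\alpha+3\ln k$. With 12 in place of 6, the same holds for every interactive mechanism that privatizes each input separately. For difference guards, a constant-factor bound holds even with one common noise scale, provided that any input may be declared public. The main ingredient is an extension of Huang's sensitivity theorem to functions of real variables.

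## 1 Introduction

Randomized algorithms for data analysis return answers that are approximately right most of the time. An *accuracy guarantee* makes this precise by bounding the error $\alpha$ outside an event of probability $\beta$. Such guarantees are especially important in differential privacy, where noise is added on purpose and the designer needs to know what it costs [Dwork and Roth 2014].

The usual proof is a union bound. One assumes that each sample is small, reasons about the remaining deterministic computation, and adds up the probabilities that the assumptions fail. Barthe et al. [2016] made this argument into a program logic. Smith, Hsu, and Albarghouthi [2019] automated it with *failure automata*, and obtained guarantees in which both the inputs and the noise scales are symbolic. They observed that their method is incomplete because it cannot exploit independence, and judged this an acceptable price for automation.

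It has remained unclear how high that price is. Their completeness theorem compares failure automata with a fragment of the union bound logic. It does not compare the provable accuracy with the *true* accuracy. When a verifier reports a bound, the designer therefore cannot tell whether a finer analysis, or a different program, would do much better.

In this paper, we show that neither would, within the following setting. A program adds Laplace noise to each input and applies a finite-valued function $f$ whose guards each involve at most $k$ noisy values. Accuracy means that the output is correct for a nearby input, and it is required for all noise scales. For fixed $k$ and $\beta<1/8$, the following three quantities are all $\Theta(\ln(C/\beta))$, where $C\ge1$ is the certificate complexity of $f$:

1. the accuracy provable by a failure automaton, after one transformation;
2. the true accuracy of the program;
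3. the best accuracy of any mechanism that privatizes each input separately.

The constants do not depend on the number of inputs, the number of guards, or the length of the computation.

### 1.1 An Overview of Our Approach

**Paying Only for a Certificate.** A *certificate* is a set of samples whose values force the output. A proof should pay only for large noise in those samples, but it does not know which ones they are until the noise has been drawn. We resolve this by *splitting* each sample. The program first draws moderate values for all samples, then finds a certificate, and only then decides which samples to replace by outliers.

**Finding a Hard Input.** For the converse, we find an input at which many coordinates can each change the output by moving just beyond the permitted error. On the Boolean cube, such a point is supplied by the sensitivity theorem of Huang [2019]. Over the reals we need more. The output must be constant on a whole box around the point, although the guards may be curved and may meet at arbitrary angles. We obtain the box by differentiating $f$ across one guard at a time, at widely separated scales.

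**Using One Noise Scale.** That construction gives different inputs different scales. For guards of the form $x_i-x_j<c$, we show that one scale suffices if some inputs may be public. This requires a second argument, about functions of orderings.

### 1.2 Outline and Contributions

We begin with two examples (§2) and the formal model (§3). Our contributions are as follows.

- **Failure automata from certificates (§4):** After splitting, a failure automaton proves accuracy $\ln(C/\beta)$. Without a transformation, failure automata can lose an unbounded factor even when $k=1$.
- **Optimality (§5):** Every guarantee that holds for all noise scales, with $\beta<1/8$, satisfies $\ln(C/\beta)\le6\alpha+3\ln k$. We extend this, with factor 12, to all local mechanisms.
- **One noise scale (§6):** For difference guards, optimality up to an absolute constant persists when each input is either public or noised at a common scale.
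- **Case studies and limits (§7):** The factor 6 cannot be lowered below 3, and a term of order $\ln k$ is necessary. The case $k=1$ already implies the sensitivity conjecture that Huang resolved.

Related work (§8) and open questions (§9) follow. Proofs are in Appendix A.

## 2 Overview and Illustration

### 2.1 Illustrative Example: Noisy Maximum

The following program reports the index of the largest noisy value.

```
for i = 1..n:  x[i] ~ lap(q[i], σ)
return argmax(x)
```

Each sample is within $\alpha\sigma$ of its mean, except with probability $e^{-\alpha}$. So with $\alpha=\ln(n/\beta)$, the output is the exact maximizer for a nearby input, except with probability $\beta$.

Here the union bound is essentially tight. Place $q_1$ slightly more than $2\alpha\sigma$ above all other inputs. The only acceptable output is then 1, and each of the other $n-1$ samples has a chance to overturn it. Our main theorem finds a configuration like this inside every program with large certificates and small guards.

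### 2.2 Illustrative Example: Noisy Lookup

Partition $\mathbb R$ into $m$ intervals of equal standard Laplace probability, and let $\iota(z)$ be the index of the interval containing $z$. The program $\mathsf{lookup}_m$ is:

```
for i = 1..m:  x[i] ~ lap(q[i], σ[i])
x[0] ~ lap(q[0], σ[0])
return x[ι(x[0])] > 0
```

Only two samples determine the output. However, a failure automaton meets $x_1,\dots,x_m$ before it knows which one will be used. It must pay for at least half of them, so it needs $\alpha\ge\ln(m/(4\beta))$ when $\beta\le 1/2$.

After splitting, the proof first sees moderate values for all $m+1$ samples. It then pays for two outlier flags: that of $x_0$, and that of the entry selected by the moderate value of $x_0$. This gives $\alpha=\ln(2/\beta)$ for every $m$.

## 3 Preliminaries

### 3.1 Program Model and Semantics

**Guards.** A set or function is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [Wilkie 1996]. We use three standard consequences [van den Dries 1998].

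- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. Their number is bounded in any definable family.
- **(O2)** A definable subset of $\mathbb R^n$ is null if and only if it has empty interior.
- **(O3)** The discontinuities of a definable function $\mathbb R^n\to\mathbb R$ form a null set.

A function $f$ from $\mathbb R^n$ to a finite set has *arity* $k\ge1$ if its value is determined by finitely many definable predicates, each involving at most $k$ coordinates. We call these predicates *guards*. In a program, they are the branch conditions with all earlier assignments substituted in. Every comparison-based algorithm has arity 2, however it uses loops and memory. A test on the sum of all inputs involves $n$ coordinates.

**Programs.** The program $P_f$ takes an *instance* $(q,\sigma)$, consisting of inputs $q\in\mathbb R^n$ and scales $\sigma\in(0,\infty)^n$. It samples $x_i=q_i+\sigma_i\eta_i$ and returns $f(x)$. The $\eta_i$ are independent with density $e^{-|\eta|}/2$. We use continuous noise, whereas Smith et al. use its discrete analogue. We write $\circ$ for the coordinatewise product.

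### 3.2 Probabilistic Accuracy Properties

**Definition 3.1 (Accuracy).** Let $\alpha>0$. An output is *valid* at $(q,\sigma)$ if $f$ takes that value on a positive-measure subset of the box
$$\prod_i\,[\,q_i-\alpha\sigma_i,\ q_i+\alpha\sigma_i\,].$$
A mechanism is *$(\alpha,\beta)$-accurate* if, on every instance, its output is invalid with probability at most $\beta$.

The positive-measure condition disregards outputs that occur only at ties. For the noisy maximum, validity of $b$ says that $q_b>q_j-2\alpha\sigma$ for all $j$, which is the familiar postcondition.

### 3.3 Failure Automata

For fixed $n$, we unroll the sampling loops and treat the evaluation of $f$ as one assignment. A program is then a single trace of $N$ statements. We need the failure automata of Smith et al. only in this case.

A *well-labeled failure automaton* gives each node $j=0,\dots,N$ a set of states $\lambda_j$ and a failure label $\kappa_j$. The failure labels depend only on the instance and satisfy $0=\kappa_0\le\dots\le\kappa_N$. From any state in $\lambda_{j-1}$, statement $j$ must lead outside $\lambda_j$ with probability at most $\kappa_j-\kappa_{j-1}$.

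The automaton *proves* $(\alpha,\beta)$-accuracy if $\lambda_0$ contains all initial states, $\lambda_N$ implies that the output is valid, and $\kappa_N\le\beta$. Soundness is the union bound.

### 3.4 Certificates and Sensitivity

A set $S\subseteq[n]$ is a *certificate* for $f$ at $x$ if $f(x_S,z)=f(x)$ for almost every $z\in\mathbb R^{[n]\setminus S}$. The *certificate complexity* $C(f)$ is the least $C$ such that almost every $x$ has a certificate of size at most $C$. It is at most the number of coordinates that an algorithm for $f$ reads in the worst case. If $C(f)=0$, then $f$ is almost everywhere constant and $P_f$ never fails, so we assume $C(f)\ge1$.

We use two results about a Boolean function $F:\{0,1\}^m\to\{0,1\}$ whose multilinear real polynomial has degree $d$.

- **(B1)** If flipping any one of $b$ disjoint sets of bits changes $F$ at some point, then $b\le2d^2$ [Nisan and Szegedy 1994].
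- **(B2)** At some point, at least $\sqrt d$ bits are *sensitive*, meaning that flipping that bit alone changes $F$ [Huang 2019].

## 4 Failure Automata from Certificates

**Splitting.** Let $\mathsf{bulk}(\alpha)$ and $\mathsf{tail}(\alpha)$ be the standard Laplace distribution conditioned on $|\eta|\le\alpha$ and on $|\eta|>\alpha$, respectively. Given a definable function $\mathsf{ord}$ that returns a permutation of $[n]$, the *split program* is:

```
for i = 1..n:  u[i] ~ bulk(α);  w[i] ~ tail(α)
π ← ord(q, σ, u, w)
for c = 1..n:  b[c] ~ bern(exp(-α))
for c = 1..n:  i ← π(c);  x[i] ← q[i] + σ[i]·(b[c] ? w[i] : u[i])
return f(x)
```

**Lemma 4.1 (Soundness of splitting).** *For every $\mathsf{ord}$, the split program has the same output distribution as $P_f$.*

This lemma is proved once for all programs. After it, a proof needs only the Bernoulli axiom and the fact that null events have probability zero.

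**Theorem 4.2 (Automata from certificates).** *Let $f$ be definable and finite-valued, with $C=C(f)\ge1$. Let $\beta\in(0,1)$ and $\alpha=\ln(C/\beta)$. For a suitable $\mathsf{ord}$, a well-labeled failure automaton with definable labels proves that the split program is $(\alpha,\beta)$-accurate.*

The automaton charges $\beta/C$ to each of the first $C$ flags and nothing to any other statement. In particular, it needs no search over ways to divide the failure probability.

The next theorem shows that the program as written does not suffice.

**Theorem 4.3 (A transformation is necessary).** *The program $\mathsf{lookup}_m$ has arity 1 and certificate complexity at most 2. If a failure automaton for the untransformed program proves $(\alpha,\beta)$-accuracy with $0<\beta\le1/2$, then $\alpha\ge\ln(m/(4\beta))$.*

## 5 Optimality of the Union Bound

### 5.1 Comparison with the True Accuracy

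**Theorem 5.1 (Completeness up to a constant).** *Let $f$ have arity $k$ and $C(f)\ge1$, and let $0<\beta<1/8$. If $P_f$ is $(\alpha,\beta)$-accurate for all inputs and all positive scales, then*
$$\ln\frac{C(f)}{\beta}\ \le\ 6\alpha+3\ln k.$$

Thus any true guarantee, however it was established, can be replaced by a failure automaton with error $6\alpha+3\ln k$ or less. The theorem rests on a geometric statement that involves no probability.

**Theorem 5.2 (Sensitivity over the reals).** *Let $f$ have arity $k$ and $C(f)\ge1$. There is an integer $s\ge1$ with $C(f)\le2k^3s^6$ and the following property. For every $m\in[s]$ and $\Lambda>1$, there are a set $I$ of $m$ coordinates, signs $v_i\in\{\pm1\}$, a point $t$, and positive scales $\sigma$ such that:*

1. *$f$ is constant on the box*
$$B=\Big\{x:\ \tfrac1\Lambda\le\tfrac{v_i(x_i-t_i)}{\sigma_i}\le\Lambda\ \text{ for }i\in I,\quad \tfrac{|x_j-t_j|}{\sigma_j}\le\Lambda\ \text{ for }j\notin I\Big\};$$
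2. *for each $i\in I$, $f$ is constant on the reflection $B^i$ of $B$ in the hyperplane $x_i=t_i$, with a value different from its value on $B$.*

For large $\Lambda$, the box $B$ almost touches $m$ congruent boxes on which the answer is different.

**Computing the Bound.** Suppose $f$ is given by polynomial inequalities with rational coefficients. By (O2), the statement $C(f)\le c$ is a sentence about the real field, so Tarski's procedure decides it. For each fixed $n$, the near-optimal bound $\ln(C(f)/\beta)$ is therefore computable for all $\beta$ and all scales at once. This needs no integration and no transcendental arithmetic. We make no claim of efficiency.

### 5.2 Comparison with Other Mechanisms

A designer might try other noise, a better estimator, or repeated queries to inputs that look important. The following model allows all three.

**Definition 5.3 (Local mechanisms).** For each $\sigma$, a *local mechanism* produces a random transcript $T$ and an output that is a function of $T$. The transcript has a density $\prod_i\phi_i(q_i,T)$ with respect to a measure that does not depend on $q$, where
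$$0\le\phi_i(a,T)\le e^{|a-a'|/\sigma_i}\,\phi_i(a',T)\qquad\text{for all }i,a,a',T.$$

The product form holds for any interactive protocol in which each message depends on one input and the earlier messages. The inequality is metric differential privacy of the transcript [Chatzikokolakis et al. 2013]. The program $P_f$ is the special case $T=x$.

**Theorem 5.4 (Optimality among local mechanisms).** *Let $f$ have arity $k$ and $C(f)\ge1$, and let $0<\beta<1/8$. If some local mechanism is $(\alpha,\beta)$-accurate for $f$ for all inputs and all positive scales, then*
$$\ln\frac{C(f)}\beta\ \le\ 12\alpha+3\ln k.$$

The proof uses a configuration that also drives §6. Fix $\alpha$. A *star* of size $m\ge1$ and length $D$ consists of an instance $(q,\sigma)$ and instances $(q^i,\sigma)$ for $m$ distinct coordinates $i$, subject to two conditions:

- $q^i$ differs from $q$ only in coordinate $i$, and by at most $D\sigma_i$;
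- no output is valid at both $q$ and $q^i$.

**Lemma 5.5 (Stars force error).** *Let $\beta<1/8$. If a local mechanism fails with probability at most $\beta$ on each instance of a star of size $m$ and length $D$, then $m\le2\beta e^D$.*

## 6 Programs with One Noise Scale

The hard instances of §5 may use very different scales for different inputs. For the guards most common in private selection, this is unnecessary.

A *difference guard* compares $x_i$ or $x_i-x_j$ with a constant. We now allow $\sigma_i=0$, which makes $q_i$ *public*. Such an input receives no noise and no error tolerance, and a local mechanism may depend on it arbitrarily. Measure in Definition 3.1 then refers to the remaining coordinates.

A *single-scale instance* has $\sigma\in\{0,\delta\}^n$ for some $\delta>0$. Let $C^+(f)$ be the largest certificate complexity of a function obtained from $f$ by fixing some coordinates. The proof of Theorem 4.2 gives accuracy $\ln(C^+(f)/\beta)$ on all instances with public inputs.

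**Theorem 6.1 (Single-scale optimality).** *There is an absolute constant $c$ with the following property. Let $f$ have difference guards and $C^+(f)\ge1$, and let $0<\beta<1/8$. If $P_f$, or any other local mechanism, is $(\alpha,\beta)$-accurate on all single-scale instances, then*
$$\ln\frac{C^+(f)}\beta\ \le\ c\,\alpha.$$

The difficulty is that equally noisy inputs placed near the same threshold also get reordered among themselves. The output may depend on that order, in which case they do not form a star. We show that if this happens too often, the dependence on the order produces a large star of its own.

Public inputs can be dropped when each output describes a conjunction of comparisons. Call $f$ *order-convex* if, away from ties, it depends only on the ordering of its arguments, and the orderings giving each output are the linear extensions of a partial order.

**Proposition 6.2.** *Let $f$ be order-convex with $C(f)\ge1$. Fix positive scales with $\max_i\sigma_i\le\rho\min_i\sigma_i$. If a local mechanism is $(\alpha,\beta)$-accurate for all inputs at these scales, with $0<\beta<1/8$, then $\ln(C(f)/\beta)\le6\rho\alpha+\ln2$.*

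## 7 Case Studies and Limits

**Noisy Maximum and Above Threshold.** The maximum of $n\ge2$ values has $C=n$. At scale $2/\varepsilon$, Theorem 4.2 bounds the gap to the true maximum by $(4/\varepsilon)\ln(n/\beta)$, the expression verified by Smith et al. Reporting the first of $n$ noisy queries above a noisy threshold has $C=n+1$. Both functions are order-convex, so Proposition 6.2 applies at their usual scales.

**Binary Search.** Suppose a program noises $n$ values and then runs binary search on them against a constant. It has arity 1 and $C\le\lceil\log_2(n+1)\rceil$. Splitting gives $\alpha=\ln\ln n+\ln(1/\beta)+O(1)$, even though the noisy array need not be sorted.

**Limits of the Main Inequality.** Neither term in Theorem 5.1 can be improved by more than a constant factor.

**Proposition 7.1.** *Let $0<\beta<1/8$.*

1. *Let $F$ be a nonconstant Boolean function with at most $s$ sensitive bits at every point, and let $f(x)=F([x_1>0],\dots,[x_n>0])$. Then $f$ has arity 1, $C(f)$ is the certificate complexity of $F$, and $P_f$ is $(\ln(2s/\beta),\beta)$-accurate.*
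2. *The function $f(x)=[x_1+\dots+x_n>0]$ has arity $n$ and $C(f)=n$, and $P_f$ is $(2\ln(2/\beta),\beta)$-accurate.*

Balodis et al. [2021, Corollary 5] construct Boolean functions with certificate complexity $s^{3-o(1)}$ as $s\to\infty$. By part 1, the factor 6 therefore cannot be lowered below 3. Part 1 also shows that Theorem 5.1, with any constant factor, bounds Boolean certificate complexity by a polynomial in sensitivity. That statement is the sensitivity conjecture. Part 2 shows that the inequality needs a term of order $\ln k$.

## 8 Related Work

**Union Bounds and Trace Abstraction.** Our proof system is that of Smith et al. [2019], which builds on the logic of Barthe et al. [2016]. Later systems gain precision by admitting more probabilistic reasoning, such as concentration bounds [Lobo-Vesga et al. 2020] or error budgets that are preserved in expectation [Aguirre et al. 2024]. Theorem 5.1 limits what any such extension can gain on our class of programs and specifications. Splitting is in the spirit of presampling [Gregersen et al. 2024]. We know of no earlier general comparison between union-bound accuracy and true accuracy.

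**Deciding Accuracy.** Barthe et al. [2021] define accuracy through an input's distance to disagreement. Assuming Schanuel's conjecture, they decide it for a class of Laplace programs with real inputs. Their procedure is exact for a given program, while our characterization is approximate and uniform in program size. The hard instances in §5 have $f$ constant on the whole box, so those lower bounds also hold if correctness is demanded only away from disagreement.

**Lower Bounds under Noise and Privacy.** Sensitivity gives logarithmic overheads for noisy Boolean circuits [Gács and Gál 1994], and Ullman [2018] proves a tight lower bound for locally private selection. Lemma 5.5 is a standard second-moment argument. It uses the product form of interactive transcripts, familiar from communication complexity and local privacy [Joseph et al. 2019]. Our contribution is the existence of large stars. Locality matters: a trusted curator can avoid logarithmic losses by correlating the noise [Steinke and Ullman 2016; Ghazi et al. 2021].

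**Sensitivity Theorems.** We use Huang's theorem as a black box. Lemma A.1 adapts the minimal-block argument of Nisan [1991]. Dafni et al. [2021] prove a sensitivity theorem on the symmetric group, where any two entries may be transposed. Additive noise permits only moves that are short on the real line, and accuracy requires constancy on a box, so Theorem 6.1 needs a different argument. Its random sparse changes are related to arguments of Kenyon and Kutin [2004] and Gopalan et al. [2016].

## 9 Conclusions and Future Directions

For Laplace programs with bounded-arity guards, the accuracy that holds at all noise scales is determined, up to a constant factor, by certificate complexity. A union bound attains it after splitting, and no local mechanism does substantially better.

Several questions remain. We have not settled whether Theorem 6.1 has an analogue for arbitrary comparison programs when every input is noisy at the same scale. Our lower bounds also do not cover preconditions that tie inputs together, such as two samples sharing a mean. On the practical side, splitting replaces the synthesis of distribution axioms by the synthesis of certificates, and it would be useful to find these efficiently for programs with symbolic $n$.

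## A Omitted Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** Condition on $(u,w)$. The permutation $\pi$ is then fixed, so the flags $b_{\pi^{-1}(i)}$ are independent Bernoulli variables with parameter $e^{-\alpha}$. This law does not depend on $(u,w)$. The noises are therefore independent, each with law $(1-e^{-\alpha})\,\mathsf{bulk}(\alpha)+e^{-\alpha}\,\mathsf{tail}(\alpha)$, which is standard Laplace. ∎

**Theorem 4.2.** Put $z=q+\sigma\circ u$ and $z'=q+\sigma\circ w$. A *hybrid* is a point $x$ with $x_i\in\{z_i,z'_i\}$ for all $i$. Call $(u,w)$ *good* if

- $f(z)$ is valid, and
- for some $S$ with $|S|\le C$, every hybrid that agrees with $z$ on $S$ has value $f(z)$.

Let $\mathsf{ord}$ list the lexicographically first such $S$ before the other indices, and return the identity if there is none.

We claim that $(u,w)$ is almost surely good. The first condition holds almost surely because $z$ has a density supported on the box. For the second, let $N_S$ be the set of $x$ such that $f(x_S,\cdot)$ is almost everywhere equal to a constant other than $f(x)$. By Fubini's theorem, $N_S$ is null. Each of the $2^n$ hybrids has a density, so almost surely all of them avoid every $N_S$. Almost surely, $z$ also has a certificate $S$ of size at most $C$. This $S$ meets the second condition.

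Label each node of the first loop by the statement that almost every completion of the samples drawn so far is good. This is definable by (O2), and it holds initially. By Fubini's theorem, each sampling statement preserves it with probability 1. These nodes have failure label 0, and at the end of the loop $(u,w)$ is good.

After flag $c$, the label says that $(u,w)$ is good, that $\pi=\mathsf{ord}(q,\sigma,u,w)$, and that the first $\min(c,C)$ flags are false. The failure label is $\min(c,C)\,e^{-\alpha}$. Assignments receive their strongest postconditions at no cost. At the end, $x$ is a hybrid that agrees with $z$ on $S$, so $f(x)=f(z)$ is valid. The total cost is $Ce^{-\alpha}=\beta$.

With public inputs, the same argument applies to the restriction of $f$ to the noisy coordinates. ∎

### A.2 Proof of Theorem 4.3

Every guard compares one sample with a constant, and $\{0,\iota(x_0)\}$ is a certificate.

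Take all scales equal to 1, $q_0=0$, and $q_i=-\alpha$ for $i\ge1$. Only the output *false* is valid. Each $x_i$ with $i\ge1$ is positive with probability $p=e^{-\alpha}/2$. Let $a$ be the number of these samples for which the automaton charges at least $p$. Then $ap\le\beta$.

We build a run that stays inside the labels. At a sample charged less than $p$, some positive value keeps the run inside, and we choose one. At any other sample, some value keeps it inside, because the charge is less than 1. We reach the sampling of $x_0$ with at least $m-a$ positive entries.

The last assignment is deterministic and is charged less than 1. So the label before it must exclude every $x_0$ that selects a positive entry. Hence $(m-a)/m\le\beta\le1/2$. It follows that $a\ge m/2$ and $\beta\ge me^{-\alpha}/4$. ∎

### A.3 Proof of Theorem 5.2

For a finite-valued definable function $g:\mathbb R^V\to\mathbb Z$ and $S\subseteq V$, define the *mixed difference*
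$$\Delta_Sg(a,b)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,g(b_A,a_{V\setminus A}),\qquad a,b\in\mathbb R^V.$$
Call $S$ *active* if $\Delta_Sg\ne0$ on a nonempty open set. By (O2), the mixed difference over an inactive set vanishes almost everywhere. We regard $\mathbb R^\emptyset$ as one point of measure 1.

**Lemma A.1.** *If $g$ is $\{0,1\}$-valued and every active set has size at most $d$, then $C(g)\le2d^3$.*

*Proof.* For each $i$, draw an infinite sequence $X_i$ of independent Gaussian values. Let $x_i$ be its first element, and let $X=\prod_iX_i$. Almost surely each $X_i$ is dense. Almost surely, too, $\Delta_Sg(a,b)=0$ for all $|S|>d$ and all $a,b\in X$. Indeed, there are countably many such conditions. Each is trivial if $a$ and $b$ use the same sample in some coordinate of $S$, and otherwise $(a,b_S)$ has a density.

Call a set of coordinates a *block* if it is the set on which $x$ differs from some $y\in X$ with $g(y)\ne g(x)$. For an inclusion-minimal block, $y$ is the only vertex of the cube between $x$ and $y$ whose value differs from $g(x)$. The mixed difference over that block is $\pm1$, so the block has size at most $d$.

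Take a maximal disjoint family of minimal blocks, with union $S$. Let each coordinate of $S$ choose between its value in $x$ and its value in the witness $y$ of its block. This defines a Boolean function of degree at most $d$, since its coefficients are mixed differences. By (B1), the family has at most $2d^2$ members. So $|S|\le2d^3$.

By maximality, no block is disjoint from $S$. The definable set $\{z:g(x_S,z)\ne g(x)\}$ thus misses a dense set, and is null by (O2). Hence the Gaussian point $x$ almost surely has a certificate of size at most $2d^3$. ∎

The next lemma is where arity enters. It replaces a difference over a long interval by a jump at one point, and loses at most $k$ coordinates.

**Lemma A.2.** *Let $g:\mathbb R^V\to\mathbb Z$ have arity $k$, let $S$ be active, and let $i\in S$. There is a set $W\subseteq V$ with $i\in W$ and $|W|\le k$ such that the following holds. For every null set $N\subseteq\mathbb R^{W\setminus\{i\}}$, there is $t\in\mathbb R^W$ with $t_{W\setminus\{i\}}\notin N$ for which*
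$$g'(z)=\lim_{h\downarrow0}\big[g(t+he_i,z)-g(t-he_i,z)\big],\qquad z\in\mathbb R^{V\setminus W},$$
*has arity $k$ and has $S\setminus W$ as an active set.*

*Proof.* For any $W$ and $t$, the limit exists by (O1). It is determined by the predicates "$\varphi(t\pm he_i,z)$ holds for all small $h>0$", where $\varphi$ ranges over the guards of $g$. So $g'$ has arity $k$.

Write $\theta=(a_j,b_j)_{j\ne i}$. Let $H(\xi,\theta)$ be the mixed difference over $S\setminus\{i\}$ with coordinate $i$ set to $\xi$. Then
$$\Delta_Sg(a,b)=H(b_i,\theta)-H(a_i,\theta).$$
The function $H$ is determined by finitely many predicates $\psi(\xi,\theta)$. Each comes from a guard by substituting $\xi$ for $x_i$, and $a_j$ or $b_j$ for every other $x_j$. A *breakpoint* of $\psi$ at $\theta$ is a boundary point of $\{\xi:\psi(\xi,\theta)\}$. By (O1), the number of breakpoints is bounded.

Take an open box on which $\Delta_Sg\ne0$, and let $\Omega$ be its projection to $\theta$. For each $\theta\in\Omega$, we can choose $a_i,b_i$ in the box that are not breakpoints. Since $H(\cdot,\theta)$ is constant between consecutive breakpoints, its one-sided limits differ at some breakpoint. There are finitely many choices of a predicate $\psi$ and an index $\ell$. By (O2), for one such choice the limits differ at the $\ell$-th breakpoint of $\psi$ for all $\theta$ in an open box $\Omega'$.

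Let $W$ be the set of coordinates of the guard behind $\psi$. It contains $i$, since $\psi$ has a breakpoint. Fix values of $(a_j,b_j)_{j\in W\setminus\{i\}}$ within $\Omega'$, chosen so that every vector formed by selecting $a_j$ or $b_j$ for each such $j$ avoids $N$. The $\ell$-th breakpoint of $\psi$ is now a number $t_i$ that does not depend on the remaining parameters.

On an open box of the remaining parameters, $H(t_i+,\theta)-H(t_i-,\theta)\ne0$. This quantity is a finite signed sum of terms $\Delta_{S\setminus W}g'$. There is one term for each selection of $t_j\in\{a_j,b_j\}$ on $(S\cap W)\setminus\{i\}$, with $t_j=a_j$ on $W\setminus S$. By (O2), one term is nonzero on an open set. ∎

We next pass from limits back to boxes. Call a definable set $E\subseteq\mathbb R^r$ *eventual* if
$$\lim_{h_r\downarrow0}\cdots\lim_{h_1\downarrow0}\mathbf 1_E(h)=1.$$
The iterated limit exists by (O1). So exactly one of $E$ and its complement is eventual, and finite intersections of eventual sets are eventual.

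**Lemma A.3.** *For every $\Lambda>1$, an eventual set contains $\prod_{j=1}^r[\sigma_j/\Lambda,\Lambda\sigma_j]$ for some positive $\sigma$. In particular, the complement of a definable null set is eventual.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. For $h'=(h_2,\dots,h_r)$, let
$$\mu(h')=\sup\{\xi\in[0,1]:(0,\xi)\times\{h'\}\subseteq E\}.$$
The set where $\mu>0$ is eventual by definition. The set where $\mu$ is continuous is eventual by (O3) and induction. By induction again, their intersection contains a compact box of the required form. On this box, $\mu$ has a positive minimum $\mu_0$. Take $\sigma_1=\mu_0/(2\Lambda)$. ∎

**Extracting a Boolean Function.** Let $d$ be the largest size of an active set of any indicator $[f=y]$, and let $g$ be an indicator attaining it. Lemma A.1, applied to each indicator, gives $C(f)\le2d^3$. In particular $d\ge1$.

Start with an active set of size $d$, and apply Lemma A.2 repeatedly until the active set is empty. This takes $r\ge d/k$ steps. Rename the distinguished coordinates $1,\dots,r$ in the order they were chosen, and call all other coordinates *frozen*. The last function is nonzero on an open set, and we fix its remaining coordinates in that set. We have now chosen a full point $t\in\mathbb R^n$.

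Let $Z$ be the set of discontinuities of $f$, which is null by (O3). At each step, the values of the newly frozen coordinates can be chosen outside any null set. By Fubini's theorem, we can thus keep the slice of $Z$ through the frozen values null at every step. The final slice is a null subset of $\mathbb R^r$.

For $v\in\{\pm1\}^r$, put
$$G(v)=\lim_{h_r\downarrow0}\cdots\lim_{h_1\downarrow0}g(t+v\circ h),$$
where $v\circ h$ is padded with zeros. The nonzero value obtained at the end of the iteration is $\sum_v v_1\cdots v_r\,G(v)$. Therefore
$$G\text{ is a Boolean function of degree }r,\qquad C(f)\le2k^3r^3.\tag{1}$$

**Building the Boxes.** By (B2), some $v^*$ has at least $s=\lceil\sqrt r\,\rceil$ sensitive coordinates. By (1), $C(f)\le2k^3s^6$. Let $I$ consist of $m$ of these coordinates.

Consider the set of $h$ such that, for every $v$, the point $t+v\circ h$ lies outside $Z$ and $f(t+v\circ h)$ equals its iterated limit. This set is eventual, so Lemma A.3 gives a compact box $K=\prod_j[\sigma_j/\Lambda,\Lambda\sigma_j]$ inside it. For each $v$, the function $f$ is constant on a neighborhood in $\mathbb R^n$ of $t+v\circ K$. Flipping a coordinate of $I$ in $v^*$ changes this constant, because it changes $G$.

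It remains to adjust the coordinates outside $I$. For $j\in[r]\setminus I$, replace $t_j$ by $t_j+v^*_j\sigma_j$ and then make $\sigma_j$ sufficiently small. Give the frozen coordinates sufficiently small positive scales. By compactness, $B$ and all the $B^i$ lie in the corresponding neighborhoods. ∎

### A.4 Proof of Theorem 5.1

Take $s$ from Theorem 5.2 and let $m=\min(s,\lfloor e^\alpha\rfloor)$. Fix $\gamma>0$ and $\Lambda>\max(1,1/\gamma,2\alpha+\gamma)$, and take the resulting box $B$ and scales $\sigma$. Put $q_i=t_i+v_i(\alpha+\gamma)\sigma_i$ for $i\in I$, and $q_j=t_j$ otherwise.

The box of Definition 3.1 lies inside $B$, so the output is invalid whenever $x$ lies in some $B^i$. Each coordinate in $I$ crosses $t_i$ with probability $p=e^{-\alpha-\gamma}/2$. The probability of $\bigcup_iB^i$ depends only on $\alpha,\gamma,\Lambda,m,n$. As $\Lambda\to\infty$, it tends to the probability that exactly one coordinate in $I$ crosses. Since $mp\le1/2$, we get
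$$\beta\ \ge\ mp(1-p)^{m-1}\ \ge\ mp/2.$$
Letting $\gamma\to0$ gives $\beta\ge me^{-\alpha}/4$.

If $m=\lfloor e^\alpha\rfloor$, then $m\ge e^\alpha/2$, which contradicts $\beta<1/8$. So $m=s\le4\beta e^\alpha$, and
$$\ln\frac{C(f)}\beta\ \le\ \ln\frac{2k^3s^6}{\beta}\ \le\ 6\alpha+3\ln k+13\ln2-5\ln\frac1\beta\ \le\ 6\alpha+3\ln k.\qquad∎$$

### A.5 Proofs of Lemma 5.5 and Theorem 5.4

**Lemma 5.5.** Let $\Pr_0$ and $\Pr_i$ be the laws of the transcript at $q$ and $q^i$. Their likelihood ratio is $L_i=\phi_i(q^i_i,T)/\phi_i(q_i,T)$. We have $\mathbb E_0L_i=1$ and $L_i\le e^D$, so $\operatorname{Var}_0L_i\le e^D$.

For $i\ne j$, the product $L_iL_j$ is the likelihood ratio for changing both coordinates. Hence $\mathbb E_0L_iL_j=1$, and the $L_i$ are uncorrelated.

Let $A$ be the event that the output is invalid at $q$. Then $\Pr_0[A]\le\beta$ and $\Pr_i[A]\ge1-\beta$. By the Cauchy–Schwarz inequality,
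$$m(1-2\beta)\ \le\ \mathbb E_0\Big[\mathbf 1_A\sum_i(L_i-1)\Big]\ \le\ \sqrt{\beta\,m\,e^D}.$$
Thus $m\le\beta e^D/(1-2\beta)^2\le2\beta e^D$. ∎

**Theorem 5.4.** Use the instance of §A.4 with $m=s$, and let $q^i$ be the reflection of $q$ in $x_i=t_i$. The boxes around $q$ and $q^i$ lie in $B$ and $B^i$. This is a star of size $s$ and length $2\alpha+2\gamma$. Applying Lemma 5.5 and letting $\gamma\to0$ gives $s\le2\beta e^{2\alpha}$. Therefore
$$\ln\frac{C(f)}\beta\ \le\ 12\alpha+3\ln k+7\ln2-5\ln\frac1\beta\ \le\ 12\alpha+3\ln k.\qquad∎$$

### A.6 Proof of Theorem 6.1

Let $s$ be the largest size of a single-scale star of length $3\alpha$, or 0 if there is none. We will show that $s\ge1$ and $C^+(f)\le c_0s^{216}$ for an absolute constant $c_0$. This suffices. Indeed, Lemma 5.5 gives $s/\beta\le2e^{3\alpha}$. Hence $3\alpha\ge\ln4$ and
$$\ln(C^+(f)/\beta)\le\ln c_0+216\,(3\alpha+\ln2)\le c\,\alpha.$$

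**Reduction to Words.** Fix public inputs so that the restricted function has certificate complexity $C^+(f)$. It has arity 2. Take $g,t,r,G$ from (1), so that $C^+(f)\le16r^3$. Make the frozen coordinates public as well.

Consider small $h\in\mathbb R^r$ such that $0,h_1,\dots,h_r$ are distinct. A difference guard that is not tight at $t$ is constant near $t$. One that is tight is either constant or determined by the sign of some $h_i$ or $h_i-h_j$. So $g(t+h)$ depends only on the ordering of $h_0=0,h_1,\dots,h_r$.

We write an ordering as a *word* on the letters $0,\dots,r$, and call the resulting Boolean function of words $\Gamma$. The set of small $h$ with $0<h_1<\dots<h_r$ is eventual. So $G(v)$ is the value of $\Gamma$ when letter $j$ sits at location $v_jj$ and letter 0 sits at the origin.

To build a star, we may place the letters anywhere on the real line and make any set of nonzero letters noisy at scale 1. We then translate letter 0 to the origin and shrink all locations and scales by a small factor $\delta$. The boxes now lie in the region where $\Gamma$ describes $g$. If $\Gamma$ is constant on each of two boxes, with different values, then no output of $f$ is valid for both.

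**Claim 1.** *In any word, at most $s$ pairwise disjoint adjacent swaps each change $\Gamma$.*

Place the two letters of each such pair at distance $3\alpha/2$, and all other consecutive letters at distance $10\alpha$. Make one nonzero letter of each pair noisy. Reflecting that letter across its partner moves it by $3\alpha$ and performs the swap. The word is constant on each of the boxes, so this is a star. ∎

Since $\Gamma$ is not constant, some adjacent swap changes it. Thus $s\ge1$. Put $K=2s^4$.

An *operation* rearranges the letters within each of one or more intervals of positions. Operations are *disjoint* if their intervals are.

**Claim 2.** *In any word, at most $K$ pairwise disjoint operations each change $\Gamma$.*

Suppose $b$ of them do. They commute, so applying subsets of them defines a Boolean function on $\{0,1\}^b$. By (B1), its degree $e$ satisfies $b\le2e^2$. Some mixed difference over $e$ of the operations is nonzero.

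Write each of these operations as a sequence of adjacent swaps within its intervals, and telescope. The mixed difference becomes a sum of mixed differences, each taken at some word over $e$ disjoint adjacent swaps. One summand is nonzero, so those swaps define a Boolean function of degree $e$. By (B2) and Claim 1, $e\le s^2$. Hence $b\le K$. ∎

Call an interval of a word *inert* if no rearrangement of it changes $\Gamma$. By Claim 2, among disjoint intervals all but at most $K$ are inert.

In the next two claims, the word is $\mathbf uA\mathbf v\mathbf w$, where $A$ is an inert interval without the letter 0 and $\mathbf v$ is nonempty. Call a letter $i\in A$ *decisive* if
$$\Gamma(\mathbf uA'\mathbf v\,i\,\mathbf w)\ne\Gamma(\mathbf uA\mathbf v\mathbf w)\quad\text{for every arrangement }A'\text{ of }A\setminus\{i\}.$$

**Claim 3.** *At most $s$ letters are decisive.*

Make the decisive letters noisy and place them all at location 0. Place $\mathbf u$, followed by the other letters of $A$, below $-\alpha$. Place $\mathbf v$ within $(\alpha,2\alpha)$ and $\mathbf w$ above $4\alpha$. Since $A$ is inert, $\Gamma$ is constant almost everywhere on the box. Moving any one decisive letter to $3\alpha$ gives a box on which $\Gamma$ has the other value almost everywhere. This is a star. ∎

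**Claim 4.** *Suppose $|A|=R^2$ with $R\ge2$. Shuffle $A$ uniformly, then move a uniformly chosen letter of $A$ to between $\mathbf v$ and $\mathbf w$. This changes $\Gamma$ with probability at most $(K+s)/R$.*

The shuffle preserves $\Gamma$. Cut the shuffled interval into $R$ runs of length $R$, each of which is inert. Apply Claim 3 to each run, with the later runs counted as part of $\mathbf v$. The chosen letter is decisive for its own run with probability at most $s/R$.

Now condition on the final word. The position from which the letter was removed is still uniform, and so is the index $j$ of its run. The remainder of that run occupies positions $(j-1)R+1,\dots,jR-1$ after $\mathbf u$. These $R$ intervals are fixed and disjoint. So the remainder fails to be inert with probability at most $K/R$.

If the remainder is inert and $\Gamma$ has changed, then the letter was decisive for its run. Adding the two probabilities proves the claim. ∎

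**Groups and Windows.** Put $L=K+1$, $R=4L^3$ and $Q=5L^3$. By (B2), $G$ has at least $\sqrt r$ sensitive coordinates at some $v$. Let $\pi$ be the configuration with letter $j$ at location $v_jj$. By symmetry, assume that at least $\sqrt r/2$ sensitive letters have negative locations. Suppose, for a contradiction, that $\sqrt r/2\ge QR^2$.

From these letters, in increasing order, form $Q$ consecutive *groups* of $R^2$ letters. A group with smallest letter $a$ and largest letter $b$ has *source window* $[-b,-a]$ and *target window* $[a,b]$. All $2Q$ windows are disjoint, and location $a$ is vacant. We define two ways to modify a group.

- To *fire* the group with letter $i$, move $i$ from $-i$ to $i$.
- To *park* the group, first rearrange its source window so that the group's letters are contiguous. Then shuffle them uniformly, and move a uniformly chosen one to location $a$.

Firing one group in $\pi$ changes $\Gamma$, because its letters are sensitive. Modifications of different groups act on disjoint windows, so they commute.

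Suppose fewer than $L$ groups have been modified, and we park a uniformly chosen unmodified group. Its source window fails to be inert with probability at most $K/(Q-L)$. If the window is inert, the first rearrangement preserves $\Gamma$ and the group becomes an inert interval. Letter 0 lies between it and the target, so Claim 4 applies. Parking therefore changes $\Gamma$ with probability at most
$$\frac K{Q-L}+\frac{K+s}R\ <\ \frac3{4L^2}.\tag{2}$$

**The Contradiction.** Choose $L$ distinct groups uniformly, with independent randomness for parking each. Let $z$ be the result of parking all of them in $\pi$. For $\ell\in[L]$, let $z^\ell$ be the same configuration, except that the $\ell$-th chosen group is fired, using the letter that parking would have moved.

We reach $z$ from $\pi$ by $L$ parking steps. We reach each $z^\ell$ by one firing followed by $L-1$ parking steps. Along each of these sequences, the next group is uniform among the unmodified groups, and its randomness is fresh. So (2) applies to all $L^2$ parking steps. With positive probability, none of them changes $\Gamma$. In that case,
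$$\Gamma(z)=\Gamma(\pi)\ne\Gamma(z^\ell)\qquad\text{for all }\ell\in[L].$$

The configurations $z$ and $z^\ell$ have the same letters in the source window of group $\ell$, have the same letters in its target window, and agree elsewhere. So $z^\ell$ arises from $z$ by an operation on those two intervals. This gives $L=K+1$ disjoint operations that each change $\Gamma$, contradicting Claim 2.

Hence $\sqrt r<2QR^2=160L^9$. Since $L\le3s^4$, we conclude that $C^+(f)\le16r^3\le c_0s^{216}$. ∎

### A.7 Proof of Proposition 6.2

The non-isolated elements of an output's partial order form a certificate for that output. So some output $y$ has a partial order $\prec$ with $m\ge C(f)$ non-isolated elements.

Let the level $\ell_j$ be the length of the longest chain ending at $j$. Then raise each non-isolated minimal element to one level below its lowest successor. Now $i\prec j$ implies $\ell_j-\ell_i\ge1$. Moreover, every non-isolated element has a comparable *partner* exactly one level away.

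Let $\delta=\alpha\max_j\sigma_j$ and $q_j=3\delta\ell_j$. All relations of $\prec$ hold throughout the box around $q$, so only $y$ is valid. For non-isolated $i$, obtain $q^i$ by reflecting $q_i$ across its partner. The relation between the two is then violated throughout the box, so $y$ is invalid. The move has size $6\delta\le6\rho\alpha\sigma_i$. This is a star of size $m$ and length $6\rho\alpha$, and Lemma 5.5 gives the result. ∎

### A.8 Proof of Proposition 7.1

**Part 1.** Every orthant has positive measure, so $f$ and $F$ have the same certificates away from the coordinate hyperplanes.

Split $P_f$ at $\alpha=\ln(2s/\beta)$, and condition on the points $z,z'$ of §A.1. Almost surely $f(z)$ is valid. On the coordinates where $z$ and $z'$ have different signs, the bit is flipped independently with probability $e^{-\alpha}\le1/2$. The other bits are fixed.

Gopalan et al. [2016, Lemma 15] show that, at any point, independent flips with probability $p\le1/2$ change a function of sensitivity at most $s$ with probability at most $2ps$. Applying this to the restriction of $F$ bounds the failure probability by $2se^{-\alpha}=\beta$.

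**Part 2.** Any coordinate left free can change the sign of the sum, so $C(f)=n$.

If $|\sum_iq_i|<\alpha\sum_i\sigma_i$, both outputs are valid. Otherwise, failure requires $|\sum_i\omega_i\eta_i|\ge\alpha$, where $\omega_i=\sigma_i/\sum_j\sigma_j$. By convexity,
$$\mathbb E\exp\big(\tfrac12\big|\textstyle\sum_i\omega_i\eta_i\big|\big)\le\mathbb E\,e^{|\eta_1|/2}=2.$$
Markov's inequality bounds the failure probability by $2e^{-\alpha/2}$, which equals $\beta$ at $\alpha=2\ln(2/\beta)$. ∎
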